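# Robust Linear Regression: The Price of Early-Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Scetbon and Dohmatob (2023) proved that early-stopped gradient-descent (GD) for linear regression comes within a factor $1.6862$ of the optimal adversarial risk under Euclidean attacks. We determine how large this factor has to be. If one stopping time must compete with a given linear model at all attack strengths simultaneously, the best constant is exactly an explicit min-max value $\beta_\star\approx1.0786$, attained in dimension two. If the stopping time may depend on the attack strength, as in the original statement, the best constant lies strictly between $1.06$ and $1.07$. For every attacker's norm and every fixed preconditioner, we then find the worst-case factor up to an absolute constant. Under $\ell_\infty$-attacks in dimension $d$, it is of order $d$ for general features and $\sqrt d$ for uncorrelated ones. Finally, we prove a dimension-free oracle inequality with leading constant $1.07$ for discrete GD on finitely many noisy samples.

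## 1 Introduction

An accurate predictor can fail badly when its input is slightly perturbed at test time (Szegedy et al., 2014). One remedy is to train against such perturbations (Madry et al., 2018). A cheaper one is to train as usual and stop early, and it is natural to ask how much robustness this gives up.

In linear regression with Gaussian features, the most robust linear model under Euclidean attacks is a ridge estimator (Xing et al., 2021). Scetbon and Dohmatob (2023) deduced that the path of population GD always contains a model whose adversarial risk is at most $1.6862$ times the optimum. This leaves room for a loss of almost $69\%$. We show that the worst-case loss is between $6\%$ and $7\%$, and we give matching upper and lower bounds for other norms.

### 1.1 Summary of main contributions

– **The exact constant over all attack strengths.** For every linear model $v$, a single point of the GD path has adversarial risk at most $\beta_\star\approx1.0786$ times that of $v$ at every attack strength. No smaller constant has this property (Theorem 4.1).

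– **The constant at a given attack strength.** The factor $1.6862$ can be replaced by $1.0693$, and it cannot be replaced by $1.06$ (Theorem 4.2).

– **General norms.** Let $\kappa$ be the distortion between the attacker's norm and the geometry of the preconditioner. The worst-case factor is always between $\kappa^2/4$ and $1.07\kappa^2$. For uncorrelated features, sign-invariant norms and diagonal preconditioners, its order drops to exactly $\kappa$ (Theorem 5.1).

– **Finite samples.** The constant $1.07$ holds for discrete GD on $n$ noisy samples, up to an additive term proportional to the effective dimension divided by $n$ (Theorem 6.1).

### 1.2 Related Work

Javanmard et al. (2020) computed the tradeoff between standard and adversarial risk for isotropic linear regression. Xing et al. (2021) treated general covariances under Euclidean attacks. Dohmatob and Scetbon (2023) described the tradeoff for all norms, up to absolute constants, through explicit regularization.

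Ali et al. (2019) compared gradient flow with ridge regression one eigenvalue at a time. The constant $1.6862$ comes from their work, as does a bound of $1.2147$ for the optimally tuned Bayes risk. Sheng and Ali (2022, Lemma 2) lowered the latter to $1.0786$ by optimizing the calibration between time and penalty. **The min-max problem defining $\beta_\star$, and its numerical value, are theirs.** They obtain it as an upper bound for a non-adversarial risk, and note that it is the limit of their proof strategy. We show that it is the exact constant for matching error and norm simultaneously. At a fixed attack strength we go below it, by using two stopping times together. For general smooth convex losses, Wu et al. (2025) compare the GD and ridge paths with larger constants.

The closest work is Scetbon and Dohmatob (2023), whose setting we adopt. Besides the Euclidean bound (their Proposition 4.2), they introduce the preconditioned scheme GD+ and bound its sub-optimality by $1.6862\kappa^2$. They also construct an example in which GD loses a factor of order $(\log d)^2$ under $\ell_\infty$-attacks. Their results on GD concern the population regime.

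### 1.3 Outline of Manuscript

Section 2 fixes the setting, and Section 3 gives a concavity property of the adversarial risk. Euclidean attacks are treated in Section 4, general norms in Section 5, and finite samples in Section 6. Proofs are in the supplementary material.

## 2 Preliminaries

**Notations.** For a positive semi-definite matrix $S$, write $\|w\|_S=\sqrt{w^\top Sw}$. The attacker's norm is $\|\cdot\|$ and its dual is $\|\cdot\|_\star$. Set $c_0=\sqrt{2/\pi}$ and $\alpha=2/(1+c_0)\approx1.1124$.

### 2.1 Problem Setup

The features are $x\sim N(0,\Sigma)$, where $\Sigma\in\mathbb R^{d\times d}$ is positive definite. The label is $x^\top w_0$ plus independent $N(0,\sigma^2)$ noise, with $w_0\neq0$. Until Section 6 we work in the population regime and in continuous time. The GD path started at zero is then
$$w(t)=(I-e^{-t\Sigma})w_0,\qquad t\in[0,\infty],$$
where $w(\infty)$ denotes the limit.

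### 2.2 Adversarial Robustness Risk

For an attack strength $r\ge0$, define
$$E(w,r)=\mathbb E_x\sup_{\|\delta\|\le r}\big((x+\delta)^\top w-x^\top w_0\big)^2,\qquad E_{opt}(r)=\min_wE(w,r).$$
The supremum equals $(|x^\top(w-w_0)|+r\|w\|_\star)^2$. Taking expectations gives the known formula (Xing et al., 2021; Scetbon and Dohmatob, 2023)
$$E(w,r)=L\big(\|w-w_0\|_\Sigma,\ r\|w\|_\star\big)^2,\qquad L(a,b):=\sqrt{a^2+b^2+2c_0ab}.\tag{1}$$
The function $L$ is a norm on $\mathbb R^2$. For $a,b\ge0$ it is increasing in each variable, and
$$\max\{a,\ b,\ (a+b)/\sqrt\alpha\}\le L(a,b)\le a+b.\tag{2}$$

## 3 A Concavity Property of Adversarial Risk

Replacing $L(a,b)$ by $a+b$ can cost a factor $\alpha$ in the risk, which already exceeds the constants we are after. For Euclidean attacks we use the following property instead.

**Lemma 3.1.** *For every $\rho\ge\alpha$, the function $H_\rho(U,V)=L(U^{1/\rho},V^{1/\rho})^\rho$ is concave on $[0,\infty)^2$.*

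The lemma bounds the smallest risk among several models in terms of an average of their errors and an average of their norms.

## 4 Gradient-Descent for Linear Regression

In this section the attacker's norm is Euclidean.

### 4.1 All Attack Strengths at Once: The Exact Constant

Define
$$h_\tau(x)=\frac{(1+x)e^{-\tau x}-1}{\sqrt x},\qquad \beta_\star=1+\inf_{\tau>0}\ \sup_{x>0}\ h_\tau(x)^2.$$
Numerically, $\beta_\star\approx1.0786$, reached at $\tau\approx0.457$.

**Theorem 4.1.** *The following hold.*

*(i) For all $\Sigma$, $w_0$ and $v\in\mathbb R^d$, there is $t\in[0,\infty]$ such that*
$$E(w(t),r)\le\beta_\star E(v,r)\quad\text{for all }r\ge0.$$

*(ii) In dimension $d=2$, there are $\Sigma$, $w_0$ and $v$ such that*
$$\sup_{r\ge0}\frac{E(w(t),r)}{E(v,r)}\ge\beta_\star\quad\text{for all }t\in[0,\infty].$$

The case $r=0$ is the standard risk. Thus any compromise between accuracy and robustness achieved by a linear model is matched by one point of the GD path, within $\beta_\star$ in both criteria.

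The lower bound uses two eigenvalues, placed where $h_\tau$ is largest and smallest. A scaling identity then forces the squared error and the squared norm of GD to exceed those of ridge by exactly the same factor.

### 4.2 A Given Attack Strength: Between 1.06 and 1.07

The best constant in Proposition 4.2 of Scetbon and Dohmatob (2023) is
$$\beta_{\rm fix}=\sup_{d,\ \Sigma,\ w_0,\ r>0}\ \frac{\inf_{t\ge0}E(w(t),r)}{E_{opt}(r)}.$$

**Theorem 4.2.** *It holds that $1.06<\beta_{\rm fix}\le1.0693$. More precisely:*

*(i) For all $\Sigma$, $w_0$ and $v$, there is $s\in[0,\infty]$ such that*
$$\min\{E(w(0.3s),r),\ E(w(0.75s),r)\}\le1.0693\,E(v,r)\quad\text{for all }r\ge0.$$

*(ii) For $\Sigma=\operatorname{diag}(1,5,17)$, $w_0=(5,3,5)$ and $r=2.04$, one has $\inf_tE(w(t),r)>1.06\,E_{opt}(r)$.*

The two constants are different. Indeed, $h_\tau(x)$ decreases in $\tau$, while $h_{0.457}(0.68)>0.28$ and $h_{0.457}(9.8)<-0.28$. Hence $\beta_\star>1.0784>\beta_{\rm fix}$.

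## 5 Preconditioned Gradient-Descent: GD+

For an invertible matrix $M$, GD+ runs GD on the features $Mx$. In the original coordinates its path is
$$w_M(t)=M^\top\big(I-e^{-tM\Sigma M^\top}\big)M^{-\top}w_0.$$
For a Mahalanobis attack norm $\|\cdot\|_B$, the choice $M=B^{1/2}$ reduces the problem to the Euclidean one. The constants of Section 4, and their sharpness, therefore carry over.

### 5.1 Robustness Under General Attacks

Fix any attacker's norm, and define
$$\kappa=\frac{\max_{\|u\|_2=1}\|M^\top u\|_\star}{\min_{\|u\|_2=1}\|M^\top u\|_\star},\qquad P(M)=\sup_{\Sigma,\ w_0,\ r>0}\frac{\inf_tE(w_M(t),r)}{E_{opt}(r)}.$$
Let $P_{\rm diag}(M)$ be the same supremum restricted to diagonal $\Sigma$.

**Theorem 5.1.** *(i) For every norm and every invertible $M$,*
$$\kappa^2/4\le P(M)\le1.07\,\kappa^2.$$

*(ii) If $M$ is diagonal and the norm is invariant under sign changes of the coordinates, then*
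$$\kappa/4\le P_{\rm diag}(M)\le\alpha(1+\sqrt\kappa)^2\le4.5\,\kappa.$$

### 5.2 The Case of $\ell_p$-norm Attacks

**Corollary 5.2.** *For $\ell_p$-attacks with $p\in[1,\infty]$, up to absolute constants,*
$$\inf_MP(M)\asymp d^{|1-2/p|},\qquad \inf_{M\ \rm diagonal}P_{\rm diag}(M)\asymp d^{|1/2-1/p|}.$$
*Both orders are attained by vanilla GD.*

Here $M$ is chosen before the regression problem. This is consistent with the constant-factor result of Scetbon and Dohmatob (2023, Section 5.3), in which $M$ depends on $w_0$.

## 6 Gradient-Descent on Finite Samples

We return to Euclidean attacks. Given $n$ independent samples, let $X$ be the design matrix, $y$ the label vector, and $\widehat\Sigma=X^\top X/n$. Consider the iteration
$$\widehat w^{(0)}=0,\qquad \widehat w^{(k+1)}=\widehat w^{(k)}+\frac\eta nX^\top\big(y-X\widehat w^{(k)}\big),$$
where the step size $\eta>0$ may depend on $X$.

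**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $r>0$, $u\ge1$ and*
$$D=\operatorname{tr}\big(\Sigma(\Sigma+r^2I)^{-1}\big)+u.$$
*Suppose that $n\ge CD$ and $1/\eta\ge\max\{\|\widehat\Sigma\|_{op},Cr^2\}$. Then, with probability at least $1-3e^{-u}$,*
$$\min_{k\le C/(\eta r^2)}E(\widehat w^{(k)},r)\le1.07\,E_{opt}(r)+C\,\frac{\sigma^2D}{n}.$$

Since $D\le\operatorname{tr}(\Sigma)/r^2+u$, the theorem allows $d\gg n$. The remainder depends neither on $w_0$ nor on the condition number of $\Sigma$. We have not tried to optimize $C$.

## 7 Concluding Remarks

Under Euclidean attacks, the price of early-stopping is exactly $\beta_\star$ when one model must serve all attack strengths, and between $1.06$ and $1.07$ when the strength is given. For other norms, the worst-case price is determined, up to constants, by the distortion $\kappa$.

We have not found the exact value of $\beta_{\rm fix}$. Also, like the result they improve, our guarantees concern the best stopping time, and we do not analyze a rule for selecting it from data.

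## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani (2019). A continuous-time view of early stopping for least squares regression. *AISTATS*.
- E. Dohmatob and M. Scetbon (2023). Robust linear regression: phase-transitions and precise tradeoffs for general norms. arXiv:2308.00556.
- A. Javanmard, M. Soltanolkotabi and H. Hassani (2020). Precise tradeoffs in adversarial training for linear regression. *COLT*.
- V. Koltchinskii and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- M. Scetbon and E. Dohmatob (2023). Robust linear regression: gradient-descent, early-stopping, and beyond. *AISTATS*. arXiv:2301.13486.
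- Y. Sheng and A. Ali (2022). Accelerated gradient flow: risk, stability, and implicit regularization. arXiv:2201.08311.
- C. Szegedy et al. (2014). Intriguing properties of neural networks. *ICLR*.
- J. Wu, P. Bartlett, M. Telgarsky and B. Yu (2025). Benefits of early stopping in gradient descent for overparameterized logistic regression. arXiv:2502.13283.
- Y. Xing, R. Zhang and G. Cheng (2021). Adversarially robust estimate and risk analysis in linear regression. *AISTATS*.

---

# Supplementary Material

## A Proof of Lemma 3.1: Concavity

Since $H_\rho$ is continuous and homogeneous of degree one, it suffices to show that $g(s)=H_\rho(s,1)$ is concave on $(0,\infty)$. Put $\ell(y)=\log(e^{2y}+2c_0e^y+1)$ and $y=(\log s)/\rho$. Then $g(s)=e^{\rho\ell(y)/2}$, and
$$\frac{s^2g''}{g}=\frac{\ell''}{2\rho}-\frac{\ell'(2-\ell')}4.$$
With $z=e^y$ and $Q=z^2+2c_0z+1$,
$$\ell'=\frac{2z(z+c_0)}Q,\qquad 2-\ell'=\frac{2(1+c_0z)}Q,\qquad \ell''=\frac{2z(c_0z^2+2z+c_0)}{Q^2}.$$
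Thus $g''\le0$ is equivalent to
$$(\rho-1)c_0(z^2+1)+\big(\rho(1+c_0^2)-2\big)z\ge0.$$
As $z^2+1\ge2z$, the left side is at least $z(1+c_0)\big(\rho(1+c_0)-2\big)\ge0$. ∎

## B Proofs of the Results of Section 4: Gradient-Descent for Linear Regression

Write $A(w)=\|w-w_0\|_\Sigma^2$ and $B(w)=\|w\|_2^2$.

### B.1 Matching the Error and the Norm Simultaneously

**Lemma B.1.** *Let $(\tau_i,p_i,q_i)$ be finitely many triples of positive numbers, and suppose that*
$$F(x):=(1+x)\sum_i\Big[p_ie^{-2\tau_ix}+q_i\frac{(1-e^{-\tau_ix})^2}{x}\Big]\le\gamma\quad\text{for all }x>0.$$
*Then, for every positive semi-definite $\Sigma$ and all $w_0,v$, there is $s\in[0,\infty]$ such that*
$$\bar A(s):=\sum_ip_iA(w(\tau_is))\le\gamma A(v),\qquad \bar B(s):=\sum_iq_iB(w(\tau_is))\le\gamma B(v).$$

*Proof.* Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. Fix $0<s<\infty$ and put $x_j=s\lambda_j$. Coordinatewise minimization gives
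$$\min_w\{sA(w)+B(w)\}=\sum_jw_{0,j}^2\frac{x_j}{1+x_j}.$$
Consequently,
$$s\bar A(s)+\bar B(s)=\sum_{j:\,x_j>0}w_{0,j}^2\frac{x_j}{1+x_j}F(x_j)\le\gamma\big(sA(v)+B(v)\big).$$
So every $s\in(0,\infty)$ belongs to at least one of the sets $\{\bar A\le\gamma A(v)\}$ and $\{\bar B\le\gamma B(v)\}$. Both are closed in $[0,\infty]$. The first contains $\infty$ and the second contains $0$. Since $[0,\infty]$ is connected, they intersect. ∎

### B.2 Proof of Theorem 4.1: The Exact Constant

Let $m_\pm(\tau)=\sup_{x>0}(\pm h_\tau(x))$. The derivative $\partial_\tau h_\tau(x)=-\sqrt x(1+x)e^{-\tau x}$ is negative, and is bounded in $x$ locally uniformly in $\tau>0$. Hence $m_+$ is continuous and nonincreasing, and $m_-$ is continuous and nondecreasing.

Moreover, $m_->0$, $m_+(1)=0$, and $m_+(\tau)\to\infty$ as $\tau\to0$. There is therefore $\tau_\star\in(0,1)$ with $m_+(\tau_\star)=m_-(\tau_\star)=:m>0$. By monotonicity, $\beta_\star=1+m^2$. Since $h_{\tau_\star}$ tends to zero at $0$ and at $\infty$, there are $x_1,x_2>0$ with $h_{\tau_\star}(x_1)=m$ and $h_{\tau_\star}(x_2)=-m$.

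**Part (i).** For the single triple $(\tau_\star,1,1)$, expanding the square gives $F=1+h_{\tau_\star}^2\le\beta_\star$. Lemma B.1 provides $t$ with $A(w(t))\le\beta_\star A(v)$ and $B(w(t))\le\beta_\star B(v)$. Now apply (1).

**Part (ii).** Define
$$G(t,\lambda,x)=xe^{-2tx}+\lambda(1-e^{-tx})^2-\beta_\star\frac{\lambda x}{\lambda+x}.$$
Then
$$G(t,1,x)=\frac{x}{1+x}\big(h_t(x)^2-m^2\big).$$
At both points $\pi_j=(\tau_\star,1,x_j)$ we thus have $G=\partial_xG=0$. Furthermore, $\partial_tG(\pi_1)<0<\partial_tG(\pi_2)$.

Differentiating the identity $G(t/s,s\lambda,sx)=sG(t,\lambda,x)$ at $s=1$ gives $-t\partial_tG+\lambda\partial_\lambda G+x\partial_xG=G$. Hence
$$\partial_\lambda G(\pi_j)=\tau_\star\,\partial_tG(\pi_j),\qquad j=1,2.\tag{3}$$

Take $\Sigma=\operatorname{diag}(x_1,x_2)$. Because the two derivatives have opposite signs, we can choose $w_0$ with positive coordinates such that $\sum_jw_{0,j}^2\,\partial_tG(\pi_j)=0$. Let $v=(\Sigma+I)^{-1}\Sigma w_0$. By (3),
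$$0=\sum_jw_{0,j}^2\,\partial_\lambda G(\pi_j)=\sum_jw_{0,j}^2\Big[(1-e^{-\tau_\star x_j})^2-\frac{\beta_\star x_j^2}{(1+x_j)^2}\Big]=B(w(\tau_\star))-\beta_\star B(v).$$
Summing the equations $G(\pi_j)=0$ with the same weights gives $(A+B)(w(\tau_\star))=\beta_\star(A+B)(v)$. Therefore $A(w(\tau_\star))=\beta_\star A(v)$ as well.

Along the path, $A$ decreases and $B$ increases. If $t\le\tau_\star$, the ratio $E(w(t),r)/E(v,r)$ is at least $\beta_\star$ at $r=0$. If $t\ge\tau_\star$, its limit as $r\to\infty$ is $B(w(t))/B(v)\ge\beta_\star$. ∎

### B.3 Proof of Theorem 4.2(i): Upper Bound at a Given Strength

We use the following parameters.

| $i$ | $\tau_i$ | $p_i$ | $q_i$ | $\nu_i$ |
|---|---|---|---|---|
| 1 | 0.30 | 0.360 | 0.464 | 0.43 |
| 2 | 0.75 | 0.676 | 0.541 | 0.57 |

**Lemma B.2.** *For these parameters, $F(x)\le\gamma:=1.0693$ for all $x>0$.*

*Proof.* We first show that $f(x)=F(x)/(1+x)$ is convex. For $\psi(y)=(1-e^{-y})^2/y$,
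$$y^3e^{2y}\psi''(y)=2e^{2y}-2e^y(y^2+2y+2)+4y^2+4y+2=\sum_{k\ge3}\frac{2^{k+1}-2(k^2+k+2)}{k!}\,y^k.$$
The coefficients with $k\ge5$ are nonnegative, so $e^{2y}\psi''(y)\ge-2-y/2+y^3/18>-3$. It follows that
$$f''(x)\ge\sum_i\tau_i^2e^{-2\tau_ix}(4p_i-3q_i\tau_i)>0.$$

Next, evaluate $F$ at the points $x_j=(9/8)^j-1$, with $F(0)$ defined by continuity. To four decimals:

| $j$ | $F(x_j)$ |
|---|---|
| 0–4 | 1.0360, 1.0509, 1.0600, 1.0642, 1.0646 |
| 5–9 | 1.0628, 1.0601, 1.0578, 1.0567, 1.0572 |
| 10–14 | 1.0590, 1.0614, 1.0637, 1.0651, 1.0655 |
| 15–19 | 1.0650, 1.0642, 1.0636, 1.0636, 1.0641 |
| 20–24 | 1.0649, 1.0653, 1.0648, 1.0632, 1.0603 |

All these values are below $1.0656$. Put $y=1+x$ and $y_j=1+x_j$. On $[x_j,x_{j+1}]$, the function $f$ lies below its chord, so
$$F(x)\le1.0656\,\frac{y(y_j+y_{j+1}-y)}{y_jy_{j+1}}\le1.0656\,\frac{(y_j+y_{j+1})^2}{4y_jy_{j+1}}=1.0656\cdot\frac{289}{288}=1.0693.$$

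This covers $x\le x_{24}$, and $x_{24}>15.8$. For $x\ge15.8$ we have $(p_ix+q_i)e^{-\tau_ix}\le(1+x)e^{-0.3x}<0.15<2q_i$. Hence $p_ixe^{-2\tau_ix}+q_i(1-e^{-\tau_ix})^2\le q_i$, and $F(x)\le1.005(1+1/x)<1.069$. ∎

We now prove part (i). Take $s$ from Lemma B.1, and write $A_i=A(w(\tau_is))$ and $B_i=B(w(\tau_is))$. The parameters satisfy
$$\sum_i\nu_i^{7/3}p_i^{-4/3}<0.9991,\qquad \sum_i\nu_i^{7/3}q_i^{-4/3}<0.9997.$$
By Hölder's inequality,
$$\sum_i\nu_iA_i^{4/7}\le\Big(\sum_i\nu_i^{7/3}p_i^{-4/3}\Big)^{3/7}\Big(\sum_ip_iA_i\Big)^{4/7}\le(\gamma A(v))^{4/7}.$$
In the same way, $\sum_i\nu_iB_i^{4/7}\le(\gamma B(v))^{4/7}$. Since $\nu_1+\nu_2=1$, Lemma 3.1 with $\rho=8/7>\alpha$ gives
$$\begin{aligned}\min_iE(w(\tau_is),r)^{4/7}&\le\sum_i\nu_iH_\rho\big(A_i^{4/7},\ r^\rho B_i^{4/7}\big)\\&\le H_\rho\Big(\sum_i\nu_iA_i^{4/7},\ r^\rho\sum_i\nu_iB_i^{4/7}\Big)\le\big(\gamma E(v,r)\big)^{4/7}.\end{aligned}$$
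This proves part (i). The argument also applies to singular $\Sigma$, with $E$ defined by (1). ∎

### B.4 Proof of Theorem 4.2(ii): Lower Bound at a Given Strength

With $r=2.04$, the risk is $E=\Phi(A,B)$, where
$$\Phi(A,B)=A+4.1616\,B+4.08\,c_0\sqrt{AB}.$$
This function is concave and increasing on $[0,\infty)^2$. The model $v=(1.86,2.24,4.55)$ has $A(v)=16.1901$ and $B(v)=29.1797$. Hence $E_{opt}(r)<208.39$. Since $1.06\times208.39<220.9$, it suffices to show that $E\ge220.9$ along the whole path.

In the variable $z=e^{-t}\in[0,1]$, the path has
$$A(z)=25z^2+45z^{10}+425z^{34},\qquad B(z)=25(1-z)^2+9(1-z^5)^2+25(1-z^{17})^2.$$
For $z\le0.12$ we have $E\ge4.1616\,B(0.12)>222$. For $z\ge0.98$ we have $E\ge A(0.98)>274$.

For the remaining range, the second derivatives have the nondecreasing bounds
$$A''(z)=K_A(z):=50+4050z^8+476850z^{32},$$
$$B''(z)\le K_B(z):=50+90z^3(9z^5-4)_++850z^{15}(33z^{17}-16)_+.$$
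On an interval $[z_-,z_+]$ of length $\Delta$, the function $A$ is at least its chord minus $\Delta^2K_A(z_+)/8$, and likewise for $B$. By monotonicity and concavity of $\Phi$, on this interval,
$$E\ge\min_{z\in\{z_-,z_+\}}\Phi\Big(A(z)-\frac{\Delta^2}8K_A(z_+),\ B(z)-\frac{\Delta^2}8K_B(z_+)\Big),\tag{4}$$
provided the arguments are nonnegative. They are nonnegative on each interval below, and the table gives the right side of (4), rounded down.

| Interval | Bound | Interval | Bound | Interval | Bound |
|---|---|---|---|---|---|
| [.12, .30] | 225.0 | [.72, .76] | 221.1 | [.87, .885] | 220.9 |
| [.30, .45] | 222.2 | [.76, .79] | 221.4 | [.885, .90] | 221.6 |
| [.45, .55] | 221.4 | [.79, .82] | 221.1 | [.90, .92] | 222.0 |
| [.55, .62] | 221.1 | [.82, .84] | 221.1 | [.92, .94] | 228 |
| [.62, .68] | 220.9 | [.84, .855] | 221.1 | [.94, .96] | 243 |
| [.68, .72] | 221.1 | [.855, .87] | 220.9 | [.96, .98] | 272 |

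These intervals cover $[0.12,0.98]$, which completes the proof. ∎

## C Proofs of the Results of Section 5: GD+

### C.1 Proof of Theorem 5.1: General Norms

The substitution $w=M^\top\widetilde w$ turns GD+ into vanilla GD with covariance $M\Sigma M^\top$ and dual norm $|\widetilde w|=\|M^\top\widetilde w\|_\star$. The map $\Sigma\mapsto M\Sigma M^\top$ is a bijection of the positive definite matrices, and also of the diagonal ones when $M$ is diagonal. After rescaling the norm and $r$, we may therefore assume that $M=I$ and
$$\|w\|_2\le|w|\le\kappa\|w\|_2.$$

Choose Euclidean unit vectors $e,f$ with $|e|=\kappa$, $|f|=1$ and $e^\top f\ge0$. A subgradient $g$ of $|\cdot|$ at $e$ satisfies $g^\top e=\kappa$ and $\|g\|_2\le\kappa$, so $g=\kappa e$. Thus
$$|w|\ge\kappa\,e^\top w\quad\text{for all }w.\tag{5}$$

**Part (i), upper bound.** By (1), the risk of any model lies between its Euclidean adversarial risk and $\kappa^2$ times that risk. Apply Theorem 4.2.

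**Part (i), lower bound.** Take $w_0=(e+f)/\|e+f\|_2$ and $\Sigma=w_0w_0^\top+\delta I$. Put $\theta=e^\top w_0=f^\top w_0\ge1/\sqrt2$. The path consists of the points $sw_0$ with $s\in[0,1]$, and
$$E(sw_0,r)\ge(1-s)^2+s^2r^2|w_0|^2\ge\frac{r^2|w_0|^2}{1+r^2|w_0|^2}.$$
Since $f/\theta-w_0$ is orthogonal to $w_0$, we have $E(f/\theta,r)\to r^2/\theta^2$ as $\delta\to0$. Let $\delta\to0$ and then $r\to0$. By (5),
$$P(M)\ge\theta^2|w_0|^2\ge\theta^4\kappa^2\ge\kappa^2/4.$$

**Part (ii), upper bound.** The matrix $T=I-e^{-t\Sigma}$ is diagonal with entries in $[0,1]$. It is a convex combination of diagonal sign matrices, hence a contraction for $|\cdot|$.

For any $v$, write $w_0=v+(w_0-v)$ and $a=\|w_0-v\|_\Sigma$. The inequalities $\sqrt y\,e^{-y}\le1$ and $1-e^{-y}\le\sqrt y$ give
$$\|(I-T)w_0\|_\Sigma\le a+|v|/\sqrt t,\qquad |Tw_0|\le|v|+\kappa\sqrt t\,a.$$
At $t=1/(\kappa r^2)$, these yield
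$$\|w(t)-w_0\|_\Sigma+r|w(t)|\le(1+\sqrt\kappa)(a+r|v|).$$
The claim follows from (2).

**Part (ii), lower bound.** Take $\Sigma=I$, $w_0=\sqrt\kappa f+e$ and $r=1/\sqrt\kappa$. Then $\|w_0\|_2\ge\sqrt\kappa$, and $r|w_0|\ge\sqrt\kappa$ by (5). By (2), every point $sw_0$ of the path has risk at least $\kappa/\alpha$. On the other hand, $E(\sqrt\kappa f,r)=L(1,1)^2=4/\alpha$. ∎

### C.2 Proof of Corollary 5.2: $\ell_p$-norm Attacks

Let $q$ be the conjugate exponent of $p$. For $M=I$ we have $\kappa=d^{|1/2-1/q|}=d^{|1/2-1/p|}$. The classical averaging argument for the Banach–Mazur distance shows that no $M$ does better.

Indeed, let $S$ be a multiple of $M^{-\top}$ such that $\|w\|_q\le\|Sw\|_2\le\kappa\|w\|_q$. For a uniform sign vector $\zeta$ and the standard basis $(e_i)$, we have $\mathbb E\|S\zeta\|_2^2=\sum_i\|Se_i\|_2^2$. The left side lies in $[d^{2/q},\kappa^2d^{2/q}]$ and the right side in $[d,\kappa^2d]$. Hence $\kappa^2\ge d^{|1-2/q|}$, and Theorem 5.1 applies. ∎

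## D Proof of Theorem 6.1: Finite Samples

We use two published inequalities. For $u\ge1$, each holds with probability at least $1-e^{-u}$.

– *Sample covariances* (Koltchinskii and Lounici, 2017). Let $\widehat S$ be the sample covariance of $n$ independent $N(0,S)$ vectors, where $\|S\|_{op}\le1$ and $n\ge\operatorname{tr}S+u$. Then $\|\widehat S-S\|_{op}\le C_0\sqrt{(\operatorname{tr}S+u)/n}$, for an absolute constant $C_0$.

– *Weighted chi-squares* (Laurent and Massart, 2000, Lemma 1). If the $g_i$ are independent standard Gaussians and $a_i\in[0,1]$, then $\sum_ia_ig_i^2\le2\sum_ia_i+3u$.

Let $\gamma=1.0693$, and fix an absolute $\varepsilon\in(0,1/2)$ with $(1+\varepsilon)^{15}\gamma\le1.07$. Put $\lambda=\varepsilon^2r^2$ and $d_\lambda=\operatorname{tr}(\Sigma(\Sigma+\lambda I)^{-1})$, so that $d_\lambda\le D/\varepsilon^2$. Let $R(w)=\sqrt{E(w,r)}$, and let $v$ minimize $R$. Define $\widehat R$ by replacing $\Sigma$ with $\widehat\Sigma$ in (1).

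**Step 1: Controlling the design.** Let $\Pi$ be the orthogonal projector onto $(v-w_0)^\perp$, and set $\Gamma=\Sigma+\lambda\Pi$. The matrix
$$\Sigma^{1/2}\big(\Gamma^{-1}-(\Sigma+\lambda I)^{-1}\big)\Sigma^{1/2}$$
has rank at most one and lies between $0$ and $I$. Therefore $S=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ satisfies $\operatorname{tr}S\le d_\lambda+1$, and clearly $\|S\|_{op}\le1$. For $C$ large enough, the first inequality gives
$$\big|\|h\|_{\widehat\Sigma}^2-\|h\|_\Sigma^2\big|\le\varepsilon\big(\|h\|_\Sigma^2+\lambda\|\Pi h\|_2^2\big)\quad\text{for all }h.\tag{6}$$
In particular, $\widehat R(v)\le(1+\varepsilon)R(v)$ and $\widehat\Sigma+\lambda I\succeq\frac12(\Sigma+\lambda I)$. The second inequality then gives
$$\widehat d_\lambda:=\operatorname{tr}\big(\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}\big)\le2\operatorname{tr}\big(\widehat\Sigma(\Sigma+\lambda I)^{-1}\big)\le4d_\lambda+6u.\tag{7}$$
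Both (6) and (7) hold with probability at least $1-2e^{-u}$. We condition on such a design $X$.

**Step 2: Choosing the iteration.** Let $\bar w(t)=(I-e^{-t\widehat\Sigma})w_0$. The error $a(t)=\|\bar w(t)-w_0\|_{\widehat\Sigma}$ is nonincreasing, and the norm $b(t)=\|\bar w(t)\|_2$ is nondecreasing. By Section B.3 applied to $\widehat\Sigma$, some $t_0\in[0,\infty]$ satisfies $\widehat R(\bar w(t_0))\le\sqrt\gamma\,\widehat R(v)$.

For $s\le t$, the difference $e^{-sx}-e^{-tx}$ is at most $e^{-sx}(1-e^{-tx})$, and also at most $e^{-sx}\sqrt{(t-s)x}$. Hence
$$a(s)\le a(t)+b(t)/\sqrt s,\qquad b(t)\le b(s)+\sqrt{t-s}\;a(s).\tag{8}$$
Set $t_1=\min\{t_0,1/\lambda\}$ and $k=\lceil t_1/\eta+1/\varepsilon\rceil$. If $C\ge2/\varepsilon^3$, then
$$0\le k\eta-t_1\le\varepsilon^2/r^2,\qquad k\eta\le2/\lambda\le C/r^2.$$
By (8) and (2), moving from $t_0$ to $t_1$ multiplies $\widehat R$ by at most $1+\varepsilon$. The same holds for moving from $t_1$ to $k\eta$.

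Now put $\phi(x)=1-(1-\eta x)^k$ and $w'=\phi(\widehat\Sigma)w_0$. For $0\le y\le k$,
$$0\le e^{-y}-(1-y/k)^k\le y^2e^{-y}/k\le(1-e^{-y})/k.$$
The middle inequality follows from $e^y(1-y/k)^k\ge(1-y^2/k^2)^k\ge1-y^2/k$, and the last from $y^2\le e^y-1$. Since $k\ge1/\varepsilon$, we get $\|w'-w_0\|_{\widehat\Sigma}\le a(k\eta)$ and $\|w'\|_2\le(1+\varepsilon)b(k\eta)$. Altogether,
$$\widehat R(w')\le(1+\varepsilon)^4\sqrt\gamma\,R(v).$$

**Step 3: Returning to the population risk.** Since $\Pi(w'-w_0)=\Pi(w'-v)$, inequality (6) implies
$$\|w'-w_0\|_\Sigma\le(1+\varepsilon)\big(\|w'-w_0\|_{\widehat\Sigma}+\varepsilon r\|w'\|_2+\varepsilon r\|v\|_2\big).$$
Therefore
$$R(w')\le(1+\varepsilon)\big((1+\varepsilon)\widehat R(w')+\varepsilon R(v)\big)\le(1+\varepsilon)^7\sqrt\gamma\,R(v).$$

**Step 4: Controlling the noise.** The index $k$ does not depend on the label noise. Given $X$, we thus have $\widehat w^{(k)}=w'+\xi$, where $\xi$ is centered Gaussian with covariance $(\sigma^2/n)\,\phi(\widehat\Sigma)^2\widehat\Sigma^+$. Here $\widehat\Sigma^+$ is the pseudo-inverse. On the spectrum of $\widehat\Sigma$,
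$$0\le\phi(x)\le\min\{1,2x/\lambda\}\le\frac{3x}{x+\lambda}.$$
By the chi-square inequality, with conditional probability at least $1-e^{-u}$,
$$\|\xi\|_{\Sigma+\lambda I}^2\le2\|\xi\|_{\widehat\Sigma+\lambda I}^2\le\frac{18\sigma^2}{n}\big(2\widehat d_\lambda+3u\big).\tag{9}$$
Finally,
$$R(\widehat w^{(k)})\le R(w')+\|\xi\|_\Sigma+r\|\xi\|_2\le R(w')+\frac2\varepsilon\|\xi\|_{\Sigma+\lambda I}.$$
Squaring gives
$$E(\widehat w^{(k)},r)\le(1+\varepsilon)^{15}\gamma\,E_{opt}(r)+\frac{4(1+1/\varepsilon)}{\varepsilon^2}\,\|\xi\|_{\Sigma+\lambda I}^2.$$
The theorem follows from (7), (9) and the choice of $\varepsilon$. ∎
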